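\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}[mylemma]{Theorem}
\newtheorem{myproposition}[mylemma]{Proposition}
\newtheorem{myconjecture}[mylemma]{Conjecture}
\newtheorem{myquestion}[mylemma]{Question}
\theoremstyle{definition}
\newtheorem{mydefinition}[mylemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{span}

\begin{document}

\begin{abstract}
The circuit diameter of a polyhedron depends on its coordinates. One may therefore hope that every $d$-dimensional polyhedron with $f$ facets has at least one realization whose circuit diameter satisfies the Hirsch bound $f-d$. We show that this fails for unbounded polyhedra. Let $m$ be fixed and sufficiently large, and let $A\in\R^{m\times n}$ and $b\in\R^m$ be Gaussian. With probability tending to one as $n\to\infty$, every realization of the simple polyhedron $\{x\ge0: Ax=b\}$ has circuit diameter greater than $f-d=m$.

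For bounded polytopes we prove a weaker statement: for each $m\ge6$ there are simple polytopes with $f-d=m$ whose circuit diameter is at least $m/2$ in every realization. In contrast, the $d$-cube has a realization of circuit diameter at most $4$.
\end{abstract}

\title[Non-Hirsch Circuit Diameter in Every Realization]{Unbounded Polyhedra with Non-Hirsch Circuit Diameter in Every Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The Hirsch conjecture asserted that a $d$-dimensional polyhedron with $f$ facets has graph diameter at most $f-d$. Klee and Walkup~\cite{KW} refuted it for unbounded polyhedra, and Santos~\cite{San} for polytopes. Borgwardt, Finhold and Hemmecke~\cite{BFH} proposed the same bound for the circuit diameter, in which walks may cross the interior. Unlike the graph diameter, this quantity is not determined by the face lattice. Stephen and Yusun~\cite{SY} asked what can be said about it independently of the realization, and proved that the Klee-Walkup polyhedron satisfies the circuit Hirsch bound however it is realized.

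Here we construct simple unbounded polyhedra that \emph{violate} the circuit Hirsch bound however they are realized (Theorem~\ref{thm:main}). So the failure of the circuit diameter conjecture can be forced by the face lattice alone. The examples are feasible regions of Gaussian linear programs with a large fixed number of equations and many variables. For bounded polytopes we obtain the realization-independent lower bound $(f-d)/2$ (Theorem~\ref{thm:bounded}). We also answer a question from~\cite{SY} on realizations of the cube (Proposition~\ref{prop:prism}).

The proof has three parts. We first build a polytope whose violation of the bound is stable under perturbation, so that it appears as a face of a large random polyhedron. We then show that the face lattice of a random polyhedron with $n$ facets determines its constraint matrix to within $o(1/n)$, up to the natural symmetries. Finally, a dimension count shows that so small a change cannot create a short walk that leaves the face.

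\section{Circuit Walks and Realizations}

\subsection{Background and Definitions}

All polyhedra in this paper are pointed, and may have real coefficients.

\begin{mydefinition}
Consider a system of linear inequalities in $\R^d$ whose normals span $\R^d$. A \emph{circuit} is a vector $g\neq0$ such that the normals orthogonal to $g$ have rank $d-1$. A \emph{circuit walk} of length $k$ is a sequence of feasible points $z^0,\dots,z^k$ in which each step $g^i=z^i-z^{i-1}$ is a circuit and is maximal: $z^i+\lambda g^i$ is infeasible for all $\lambda>0$.
\end{mydefinition}

Maximality means that some inequality \emph{blocks} the step: it is tight at $z^i$, and its slack decreases along $g^i$. The \emph{circuit diameter} of a polyhedron is the least $k$ such that, in its facet description, every vertex can be reached from every other by a circuit walk of length at most $k$.

Slack variables put a $d$-polyhedron with $f$ facets in the \emph{standard form} $\{x\in\R^f: Ax=b,\ x\ge0\}$, where $A$ has $m=f-d$ independent rows. The circuits are then the support-minimal nonzero vectors of $\ker A$, so they have at most $m+1$ nonzero entries. Row operations, and positive rescalings of $b$ and of the columns, do not affect circuit distances.

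A \emph{realization} of $P$ is any polyhedron whose face lattice is isomorphic to that of $P$. We assume nothing about its recession cone.

\subsection{Variants of the Circuit Diameter Conjecture}

\begin{myconjecture}[\cite{BFH}]\label{conj}
A $d$-dimensional polyhedron with $f$ facets has circuit diameter at most $f-d$.
\end{myconjecture}

Borgwardt, Stephen and Yusun~\cite{BSY} extended the result of~\cite{SY} to all $4$-polyhedra with $8$ facets. Black, Borgwardt and Brugger~\cite{BBB} showed that the published realizations of the spindles behind the bounded Hirsch counterexamples~\cite{San,MSW} have short circuit walks between their apices. They left the case of arbitrary realizations open. Natura~\cite{Nat} proved the general upper bound $O(m^2\log m)$, where $m=f-d$, and lists Conjecture~\ref{conj} as open.

A counterexample with specified coordinates need not say anything about its combinatorial type. If a polytope $P$ violates Conjecture~\ref{conj}, then so does $P\times[0,1]$, because circuit distances add over products. Yet this prism has another realization of circuit diameter at most $4$, by Proposition~\ref{prop:prism}. This suggests a much weaker form of the conjecture.

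\begin{myquestion}\label{q}
Does every $d$-dimensional polyhedron with $f$ facets have some realization of circuit diameter at most $f-d$?
\end{myquestion}

In Section~\ref{se:polyhedron} we answer this negatively, using the polytope of Section~\ref{se:spindle}. Our examples are unbounded and very large, and we only prove an excess of one step. For bounded polytopes Question~\ref{q} remains open; Section~\ref{se:polytope} gives a partial result. The rigidity theorem used in both cases is proved in Section~\ref{se:rigid}.

\section{A Stable Spindle}\label{se:spindle}

Put $r=40$, $N=3\cdot2^r$ and $m_0=N+r$. In this section we prove the following.

\begin{myproposition}\label{prop:stable}
For every $m\ge m_0$ there is a nonempty open set $\UU$ of pairs $(A,b)\in\R^{m\times2m}\times\R^m$ for which $\{x\ge0:Ax=b\}$ has vertices $u,v$ with supports $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$, and has no circuit walk of length at most $m$ from $u$ to $v$.
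\end{myproposition}

The plan of starting from a degenerate spindle and raising the dimension is due to Santos~\cite{San}. The use of generic right-hand sides to control circuit steps follows~\cite{BSY}.

In the systems below each inequality is either \emph{upper} or \emph{lower}. There are feasible points $u$ and $v$ at which exactly the upper and exactly the lower inequalities are tight, respectively.

\begin{mydefinition}
A \emph{direct sequence} of length $k$ consists of feasible points $u=z^0,\dots,z^k$ and distinct lower inequalities $j_1,\dots,j_k$ such that, for each $i$, the step $z^i-z^{i-1}$ is zero or a circuit, and $j_1,\dots,j_i$ are tight at $z^i$.
\end{mydefinition}

Our spindle is a pyramid over the $r$-cube with a slightly bent base. Choose a generic linear map $y:\R^r\to\R^2$. Then the unit vectors $w_p=y(p)/|y(p)|$, for $p\in\{\pm1\}^r$, are defined and distinct, and no $y(p)$ is a multiple of any $y(e_i)$. Let $w_p^\perp$ be $w_p$ rotated counterclockwise by a right angle. Fix $c\in(0,1/3]$ with $w_p\cdot w_q\le1-3c$ for all $p\ne q$, and put $\kappa=c^2/r$. For $\varepsilon>0$, let $\LL$ consist of the $N$ linear forms
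\[
\alpha_p(x)=(1+\kappa)\,w_p\cdot y(x)-\varepsilon\,p\cdot x,
\qquad
\beta_p^\pm(x)=(w_p\pm c\,w_p^\perp)\cdot y(x).
\]
Let $S_\varepsilon$ be the following system in the variables $(x,t)\in\R^r\times\R$:
\[
\pm x_i\le1-t\quad(1\le i\le r),\qquad\qquad t\ge\varepsilon\,\ell(x)\quad(\ell\in\LL).
\]
The first $2r$ inequalities are upper and the rest are lower, with $u=(0,1)$ and $v=(0,0)$. Since $\beta^+_{-p}=-\beta^+_p$, every feasible point has $0\le t\le1$ and $\|x\|_\infty\le1$.

\begin{mylemma}\label{lem:four}
For all small $\varepsilon$, the system $S_\varepsilon$ has no direct sequence of length~$4$.
\end{mylemma}

\begin{proof}
Suppose there are such sequences $z^i=(x^i,t^i)$ for values of $\varepsilon$ tending to $0$. Then $t^i=o(1)$ for $i\ge1$. For a step $(\xi,\tau)$ put
\[
M=\{\ell\in\LL\cup\{0\}:\varepsilon\ell(\xi)=\tau\},\qquad Z=\{i:|\xi_i|=|\tau|\}.
\]
The upper normals orthogonal to the step have rank at most $|Z|$ if $\tau\ne0$. If $\tau=0$ they have rank at most $|Z|+1$, but then $0\in M$. In either case
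\begin{equation}\label{eq:rank}
|Z|+|M|\ge r .
\end{equation}

\emph{The first step.} Here $\tau=-1+o(1)$, so $M=\emptyset$ and $x^1=(1-t^1)p$ for some $p\in\{\pm1\}^r$. Pass to a subsequence on which $p$ is constant. Write $y(x)=s(x)w_p+s'(x)w_p^\perp$ and $h(x)=p\cdot x$, so that
\[
\alpha:=\alpha_p=(1+\kappa)s-\varepsilon h,\qquad \beta^\pm:=\beta_p^\pm=s\pm cs'.
\]
Call the other members of $\LL\cup\{0\}$ \emph{foreign}. Each foreign form can be written as
\[
\ell=\lambda s+\mu s'+\varepsilon h_\ell,\qquad \lambda\le1-2c,\quad|\mu|\le2,\quad|h_\ell(x)|\le r\|x\|_\infty .
\]
As $s(p)>0$ and $s'(p)=0$, we get
\begin{equation}\label{eq:gap}
\alpha(x^1)-\ell(x^1)\ge\kappa s(p)-o(1)\qquad\text{for all }\ell\in\LL\cup\{0\},\ \ell\ne\alpha .
\end{equation}
Hence $j_1$ is the inequality of $\alpha$. Also $h(x^1)=40-o(1)$.

Consider any feasible point $(x,t)$ at which $\alpha$ is tight and $h(x)\ge1$. From $\alpha\ge\beta^\pm$ we get $\kappa s-\varepsilon h\ge c|s'|$ at $x$. Therefore $\varepsilon\le\kappa s$, $|s'|\le\kappa s/c$ and $\alpha\ge s$. A foreign form satisfies $\ell\le(1-2c+2\kappa/c+\kappa r)s\le(1-c)s$ at $x$. So at such a point
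\begin{equation}\label{eq:foreign}
\alpha(x)-\ell(x)\ge c\,s(x)>0\qquad\text{for all foreign }\ell .
\end{equation}

Call a later step \emph{sparse} if $|M|\le5$, and \emph{flat} otherwise. In a sparse step, \eqref{eq:rank} shows that all but five coordinates of $\xi$ are $o(1)$, so $|h(\xi)|\le10+o(1)$. For a flat step, consider the coefficient vectors of $y(x)$ in the forms of $\LL\cup\{0\}$. They are distinct, independent of $\varepsilon$, and lie on two concentric circles or at their centre. Thus no six are collinear. All forms in $M$ agree on $\xi$, so $y(\xi)=o(1)$. Hence a flat step changes every form by $o(1)$.

\emph{The second step.} By \eqref{eq:gap} it is not flat, so $h(x^2)\ge30-o(1)$. By \eqref{eq:foreign}, $j_2$ is one of $\beta^\pm$, say $\beta^+$.

We claim that $s(x^2)$ is bounded away from $0$. Otherwise, since $|s'|\le\kappa s/c$ at $x^2$, we have $y(x^2)\to0$ along a subsequence. Then \eqref{eq:gap} shows that no form other than $\alpha$ agrees with $\alpha$ on $\xi$, so $M=\{\alpha\}$. By \eqref{eq:rank}, all but one coordinate of $\xi$ are $o(1)$. But $y(\xi)\to-y(p)$, which makes $y(p)$ a multiple of some $y(e_i)$. This contradicts the choice of $y$.

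\emph{The third step.} At $x^2$ we have $\alpha-\beta^-=2(\kappa s-\varepsilon h)$. This difference and those in \eqref{eq:foreign} are bounded away from $0$, so the third step is not flat. Thus $h(x^3)\ge20-o(1)$, and $j_3$ is $\beta^-$.

\emph{The fourth step.} If it is flat, then $M$ contains $\alpha$, $\beta^+$, $\beta^-$ and a foreign form $\ell$. It follows that
\[
s'(\xi)=0,\qquad \kappa s(\xi)=\varepsilon h(\xi),\qquad(1-\lambda)s(\xi)=\varepsilon h_\ell(\xi).
\]
Since $\|\xi\|_\infty\le2$, these give $|h(\xi)|\le\kappa r/c=c$. So whether the step is flat or sparse, $h(x^4)\ge10-o(1)$. But $j_4$ must be foreign, contradicting \eqref{eq:foreign}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Fix $\varepsilon$ as in Lemma~\ref{lem:four}.

\emph{Raising the dimension.} Take the product of $S_\varepsilon$ with an $(N-1)$-simplex and with $m-m_0$ segments. Declare $r$ facets of the simplex lower and the other $N-r$ upper. Give each segment one facet of each kind. Extend $u$ and $v$ by the barycentres of the appropriate faces. We obtain a bounded system in $\R^m$ with $m$ upper and $m$ lower inequalities.

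This system has no direct sequence of length $m$. Indeed, a circuit of a product moves in only one factor, and a circuit of a simplex decreases only one slack. So if $a$ of the first $i$ steps move in $S_\varepsilon$, then at least $a$ of $j_1,\dots,j_i$ belong to $S_\varepsilon$. The steps in $S_\varepsilon$ therefore form a direct sequence there, and all $N$ lower inequalities are tight at its end. Truncating it, or adding zero steps, contradicts Lemma~\ref{lem:four}.

\emph{Making the normals generic.} Let $\nu_1,\dots,\nu_{2m}$ be the normals. Replace $\nu_j$ by $\nu_j+\sum_i\theta^{e(j,i)}\nu_i$, where the exponents $e(j,i)$ are distinct powers of $2$. Adjust the right-hand sides so that the upper inequalities stay tight at $u$ and the lower ones at $v$.

The exterior product of $q$ distinct new normals expands into exterior products of $q$ old normals. Every such product occurs, and all terms carry different powers of $\theta$. Taking $q=m$, any $m$ new normals are independent for small $\theta>0$. Taking $q=m-1$, each new circuit direction converges to an old one as $\theta\to0$. The feasible regions are uniformly bounded, so direct sequences of length $m$ would have a subsequence converging to one in the product. Hence for small $\theta$ there are none.

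Fix such a $\theta$. Now $u$ and $v$ are nondegenerate vertices, and they and the circuit directions vary continuously with the data. By the same limit argument, no nearby system has a direct sequence of length $m$.

\emph{Making short walks direct.} Keep the normals fixed. Consider a circuit walk of length $k\le m$ from $u$ to $v$, with steps $g^i$ blocked by inequalities $j_i$. Then $v=\Pi_k\cdots\Pi_1u$, where $\Pi_i$ is the projection along $g^i$ onto the hyperplane of $j_i$. For each choice of directions and blocking inequalities, $v-\Pi_k\cdots\Pi_1u$ is a linear function of the $2m$ right-hand sides. There are finitely many choices. Perturb the right-hand sides so that such a function vanishes at them only if it vanishes identically.

The vertex $v$ depends on every lower right-hand side, and $u$ depends on none. So for a walk as above, $k=m$ and $j_1,\dots,j_m$ are the lower inequalities. Varying the upper right-hand sides moves $u$ freely, so the map $\Pi_m\cdots\Pi_1$ is constant. Put $V_i=\Pi_i\cdots\Pi_1(\R^m)$. Each projection must lower the dimension by one. This forces $g^i$ to be parallel to $V_{i-1}$, and so $V_i\subseteq V_{i-1}$. Thus $j_1,\dots,j_i$ are tight on $V_i$ and the walk is direct, which is impossible.

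\emph{Stability.} We now have a system with no circuit walk of length at most $m$ from $u$ to $v$. Suppose that systems converging to it had such walks. Pass to a subsequence on which the points and the unit circuit directions converge and the blocking inequalities are fixed. Any $m$ limit normals are independent, so each blocking inequality still blocks the limit direction. Deleting zero steps leaves a circuit walk in the limit system, a contradiction. Passing to standard form gives $\UU$.
\end{proof}

Enlarging $\UU$, we may assume that it is invariant under row operations and under positive rescalings of $b$ and of the columns.

\section{The Gaussian Polyhedron}\label{se:polyhedron}

We write \emph{whp} for ``with probability tending to $1$ as $n\to\infty$''. Our main result is the following.

\begin{mytheorem}\label{thm:main}
Fix $m\ge3\cdot2^{40}+40$. Let $A\in\R^{m\times n}$ and $b\in\R^m$ have independent standard Gaussian entries. Then whp $P=\{x\ge0:Ax=b\}$ is a simple unbounded polyhedron of dimension $d=n-m$ with $f=n$ facets, and every realization of $P$ has circuit diameter at least $f-d+1$.
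\end{mytheorem}

We need two facts about random vector configurations. Throughout, put
\[
\delta_n=\frac1{n\sqrt{\log n}} .
\]
A configuration in $\R^k$ is \emph{generic} if any $k$ of its vectors are independent. A \emph{frame} is a set of $k+1$ indices whose vectors have the origin in the interior of their convex hull. By the theorems of Gordan and Carath\'eodory, a subset of a generic configuration lies in an open linear half-space if and only if it contains no frame.

Let $a$ be a configuration of unit vectors, and let $\Phi$ be a frame of both $a$ and $a'$. To \emph{normalize} $a'$ on $\Phi$, we apply an invertible linear map and positive rescalings so that all nonzero $a'_j$ are unit vectors and $a'_j=a_j$ for $j\in\Phi$. The result is unique, and each nonzero vector in it depends continuously on $a'$.

\begin{mytheorem}\label{thm:rigid}
Fix $k\ge5$, and let $a_1,\dots,a_n$ be independent uniform unit vectors in $\R^k$. Whp there is a frame $\Phi$, containing the first index, with the following property. Every generic configuration $a'$ with the same frames as $a$ satisfies $|a'_j-a_j|\le\delta_n$ for all $j$, once normalized on $\Phi$.
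\end{mytheorem}

We prove this in Section~\ref{se:rigid}.

For the second fact, define a \emph{relation} on vectors $(a'_j)_{j\in J}$ in $\R^k$ to be a list of nonzero vectors $x^1,\dots,x^K\in\R^J$ such that:
\begin{enumerate}
\item $\sum_jx^i_ja'_j=0$ for every $i$;
\item $x^1+\dots+x^K=0$, and the list has rank $K-1$;
\item the supports of the $x^i$ cover $J$.
\end{enumerate}
Its \emph{excess} is
\[
e=|J|+1+k(K-1)-\sum_i|\supp x^i| .
\]

\begin{mylemma}\label{lem:relation}
Let $a$ be as in Theorem~\ref{thm:rigid}. Fix a finite index set $I$ and a constant $C$. Whp the following holds for all $J$ with $|J|\le C$. If $a'_j$ are unit vectors with $|a'_j-a_j|\le\delta_n$ for $j\in J$, then there is no relation on $(a'_j)_{j\in J}$ with excess $e\ge\max(1,|J\setminus I|)$.
\end{mylemma}

\begin{proof}
Fix $J$ and the supports $T_1,\dots,T_K$. The lists with these supports and with sum zero lie in a linear space of dimension $\sum|T_i|-|J|$. Proportional lists impose the same conditions on $a'$. For a list of rank $K-1$, the configurations satisfying (1) form a linear space of dimension $k(|J|-K+1)$. So the configurations that admit such a relation form a semialgebraic set of dimension at most
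\[
\sum|T_i|-|J|-1+k(|J|-K+1)=k|J|-e .
\]
This set is invariant under positive rescaling of each vector. It therefore meets the product of the unit spheres in codimension at least $e$.

A bounded semialgebraic set of dimension $D$ can be covered by $O(\delta^{-D})$ balls of radius $\delta$; see~\cite[Chapter~5]{YC}. Hence the probability that $(a_j)_{j\in J}$ can be moved into our set by changing each vector by at most $\delta_n$ is $O(\delta_n^e)$.

Up to relabelling there are finitely many support patterns, since $K\le|J|+1$. There are $O(n^t)$ sets $J$ with $|J\setminus I|=t$. The failure probability is thus at most $\sum_{t\le C}O\bigl(n^t\delta_n^{\max(1,t)}\bigr)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_0=-b$, let $a_1,\dots,a_n$ be the columns of $A$, and rescale all of them to unit length. We apply Theorem~\ref{thm:rigid} and Lemma~\ref{lem:relation} to these $n+1$ vectors, with $k=m$ and $0\in\Phi$. Write $\delta=\delta_{n+1}$.

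Almost surely the configuration is generic, so $P$ is simple. Whp any $n-1$ of the columns positively span $\R^m$. Then $P$ is unbounded, has dimension $n-m$, and each inequality $x_j\ge0$ defines a facet. In a generic configuration, the frames containing $0$ are the supports of the vertices with $0$ added. The other frames are the supports of the unbounded edges.

\emph{Every realization is close to $P$.} Let $P'=\{x\ge0:A'x=b'\}$ be a realization of $P$, with corresponding facets given the same label, and let $a'_0=-b'$. Its vertices have the same supports as those of $P$, so they are nondegenerate. In particular, $\Phi$ is a frame of $a'$.

We claim that $a'$ is a limit of generic configurations with the same frames as $a$. For small $\theta>0$, replace each column $a'_j$, $j\ge1$, by $a'_j-\theta b'$. The vertices and bounded edges persist. An unbounded edge of $P'$ with support $T$ contains a point $x$ with $\supp x=T$ and $\sum x_j=1/\theta$. This $x$ is a positive dependence of the new columns, and $T$ contains a basis, so $T$ is now a frame. All of this survives a further small perturbation that makes the configuration generic. Every edge at each of the persisting vertices is accounted for, and the graph of a polyhedron is connected. Hence there are no other vertices or edges, which proves the claim.

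By Theorem~\ref{thm:rigid} and continuity, after normalizing on $\Phi$ we have
\begin{equation}\label{eq:close}
|a'_j-a_j|\le\delta\qquad\text{whenever }a'_j\ne0 .
\end{equation}
Normalizing does not change circuit distances. A zero column $a'_j$ belongs to the support of no vertex, and of no circuit other than the multiples of $e_j$. It is therefore never used by a circuit walk from a vertex, and we may ignore it.

\emph{A bad face.} Fix $L$, and split the first $2mL$ columns into $L$ blocks of size $2m$. Given $b$, the events $(A_I,b)\in\UU$ for the different blocks $I$ are independent. They have a common probability $q>0$, which does not depend on $b$ because $\UU$ is invariant. Since $\UU$ is open, with probability at least $1-(1-q)^L-o(1)$ there is a block $I$ for which \eqref{eq:close} forces $(A'_I,b')\in\UU$. Whp Lemma~\ref{lem:relation} also holds for each of the $L$ sets $I\cup\{0\}$, with $C=(m+1)(m+2)$. As $L$ is arbitrary, it suffices to prove the diameter bound under these assumptions.

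\emph{No short walk.} Let $u$ and $v$ be the vertices of $P'$ supported on the two halves of $I$. Suppose there is a circuit walk from $u$ to $v$ with at most $m$ steps $g^i$. The vectors $(1,u)$, $(1,v)$ and $(0,g^i)$ are linear dependences of $a'_0,\dots,a'_n$, each with at most $m+1$ nonzero entries. The first lies in the span of the others.

Choose a minimal linearly dependent sublist containing $(1,u)$. Coordinate $0$ shows that it contains $(1,v)$. Let it contain $l\le m$ of the steps. After rescaling its members, it is a relation on a set $J\supseteq I\cup\{0\}$, say with $|J|=2m+1+t$. Its excess is
\[
e\ \ge\ (2m+1+t)+1+m(l+1)-(m+1)(l+2)\ =\ t+(m-l).
\]
By Lemma~\ref{lem:relation}, we must have $t=0$ and $l=m$. So every step of the walk is supported in $I$. The walk is then a circuit walk of $\{x\ge0:A'_Ix=b'\}$, contradicting $(A'_I,b')\in\UU$.
\end{proof}

\section{The Gaussian Polytope}\label{se:polytope}

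The face lattice of a polytope does not locate the hyperplane at infinity. Projective transformations preserve the lattice, but they change the circuits. In standard form, this means that one row of the constraint matrix is out of our control, and our argument loses a factor of two.

\begin{mytheorem}\label{thm:bounded}
Fix $m\ge6$, and let $B\in\R^{(m-1)\times n}$ have independent standard Gaussian entries. Then whp $Q=\{x\ge0:Bx=0,\ \sum x_j=1\}$ is a simple polytope with $f-d=m$, and every realization of $Q$ has circuit diameter at least $m/2$.
\end{mytheorem}

\begin{proof}
As before, whp $Q$ is simple, of dimension $n-m$, with $n$ facets. The supports of its vertices are the frames of the columns of $B$.

After row operations, any realization has the form $Q'=\{x\ge0:B'x=0,\ w\cdot x=1\}$. Since $Q'$ is bounded, $\{x\ge0:B'x=0\}$ is the cone over $Q'$. Thus $B'$ has the same frames as $B$. So do its small generic perturbations, because $Q'$ is a simple polytope. Apply Theorem~\ref{thm:rigid} with $k=m-1$. After normalizing, and changing $w$ accordingly, the columns of $B'$ are within $\delta_n$ of the unit vectors along the columns of $B$.

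A block of $2m$ columns consists of two frames with positive probability. As in the previous proof, we may assume that some block $I$ does so and satisfies Lemma~\ref{lem:relation}. Let $u,v$ be the two corresponding vertices of $Q'$. Suppose they are joined by a circuit walk with fewer than $m/2$ steps $g^i$. Choose a minimal dependent sublist of $u,v,g^1,g^2,\dots$ containing $u$. It contains $v$, since $w\cdot u=1$ and $w\cdot g^i=0$. If it contains $l$ steps and involves $t$ indices outside $I$, then its excess is
\[
e\ \ge\ (2m+t)+1+(m-1)(l+1)-2m-l(m+1)\ =\ t+m-2l\ \ge\ t+1 .
\]
This contradicts Lemma~\ref{lem:relation}.
\end{proof}

\subsection{A Representation of the Cube with Circuit Diameter at Most 4}

The standard $d$-cube has circuit diameter $d=f-d$. Stephen and Yusun~\cite[Section~2.2]{SY} left open whether this value can change with the representation. It can, and no bound like that of Theorem~\ref{thm:bounded} holds for cubes.

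\begin{myproposition}\label{prop:prism}
For every polytope $Q$, the prism $Q\times[0,1]$ has a realization of circuit diameter at most $4$. In particular, so does the $d$-cube.
\end{myproposition}

\begin{proof}
Take the frustum $\{(x,t):x\in tQ,\ \frac13\le t\le1\}$. For each vertex $p$ of $Q$, put $\hat p=(p,1)$. The points $\hat p$ and $\frac13\hat p$ are the ends of an edge, so $\hat p$ is a circuit. For distinct vertices $p,q$ of $Q$, consider
\[
\hat p\ \to\ \tfrac13\hat p\ \to\ \tfrac13\hat p+\tfrac23\hat q\ \to\ \tfrac23\hat q\ \to\ \hat q\ \text{ or }\ \tfrac13\hat q .
\]
The third step is maximal because $\hat q$ spans an extreme ray of the cone over $Q$. The others are blocked by $t\ge\frac13$ or $t\le1$. These walks, with the first step omitted if necessary, join all pairs of nonadjacent vertices.
\end{proof}

\section{Rigidity Details}\label{se:rigid}

It remains to prove Theorem~\ref{thm:rigid}. The closest earlier results concern order types. Goaoc et al.~\cite{GHJSV} proved projective rigidity for certain limits of planar order types. Goaoc and Padrol~\cite{GP} showed that a given configuration can be pinned to any accuracy by adding generic points. They also describe an $O(1/n)$ bound for the planar $n\times n$ grid, due to Ne\v{s}et\v{r}il, Valtr, B\'ar\'any and P\'or. In our setting every added vector creates new circuits. We therefore need \emph{all} $n$ vectors to be pinned, to accuracy $o(1/n)$.

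We use the classical construction of the M\"obius net, or net of rationality (see~\cite{VY}), in the following form. Let $k\ge3$, and let $\Lambda\subseteq\R^k\setminus\{0\}$ contain $k+1$ vectors forming a frame. Suppose that $z\in\Lambda$ whenever $z\ne0$ and $\lin(z)=\lin Y_1\cap\lin Y_2$ for some $Y_1,Y_2\subseteq\Lambda$. Then $\Lambda$ contains every nonzero rational combination of the frame vectors, once these are scaled to have sum zero.

\subsection{Thin Wedges}

Let $\Sph$ be the unit sphere in $\R^k$, and put $\eta=1/(n\log n)$. For $c,c'\in\Sph$ define the \emph{wedge}
\[
W(c,c')=\{x\in\Sph:c\cdot x\ge0\ge c'\cdot x\}.
\]
Given $\rho\in(0,1)$, a set $X$ \emph{fills} $W\subseteq\Sph$ if every point of $W$ is within $\rho$ of a point of $X\cap W$.

\begin{mydefinition}
An $n$-point set $X\subseteq\Sph$ is \emph{$\rho$-rich} if it fills $\Sph$ and has the following property. Let $x_1,x_2,x_3\in X$, not necessarily distinct, and let $c\in\Sph$ be orthogonal to them. Then there are $c_0,c_1,c_2,c_3\in\Sph$, orthogonal to $x_1,x_2,x_3$ and within $\rho$ of $c$, such that
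\begin{enumerate}
\item they lie in this order on a great circle, at angular spacing $\eta$;
\item $X$ fills $W(c_1,c_0)$, $W(c_1,c_2)$ and $W(c_3,c_2)$.
\end{enumerate}
\end{mydefinition}

\begin{mylemma}\label{lem:rich}
For fixed $\rho$ and $k\ge5$, a set of $n$ independent uniform points of $\Sph$ is whp $\rho$-rich.
\end{mylemma}

\begin{proof}
The set clearly fills $\Sph$ whp. Condition on $x_1,x_2,x_3$. Outside an event of probability $e^{-\Omega(n)}$, the remaining points can be coupled to contain a uniform Poisson process with $n/2$ expected points.

The orthogonal complement of $x_1,x_2,x_3$ has dimension at least $2$. Take a $(\rho/2)$-net of size $O(1)$ in its unit sphere. From each net point, draw an arc of a great circle of length $\rho/2$ in that sphere, and cut from it $\Omega(1/\eta)$ subarcs of length $3\eta$. Each subarc gives candidates $c_0,\dots,c_3$ and three wedges. For a fixed net point, all these wedges have disjoint interiors.

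Each wedge splits into $O(1)$ pieces of diameter at most $\rho$ and measure $\Omega(\eta)$. Each piece contains a Poisson point with probability $\Omega(1/\log n)$. So each subarc succeeds with probability at least $(\log n)^{-O(1)}$, independently of the others. All of them fail with probability at most $\exp(-n/(\log n)^{O(1)})$. A union bound over the net and the $n^3$ triples completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

By Lemma~\ref{lem:rich}, there is a sequence $\rho_n\to0$ such that the random set is whp generic and $\rho_n$-rich. Inscribe in $\Sph$ a regular simplex with vertex $a_1$. Let $\Phi$ index $a_1$ and the points nearest to the other vertices.

We show that, for large $n$, every generic $\rho_n$-rich set satisfies the conclusion. Suppose not. Then for infinitely many $n$ there are such a set $X_n$ and a generic configuration $(x')_{x\in X_n}$ with the same frames, whose normalization differs from $X_n$ by more than $\delta_n$ at some point. We take all limits along a fixed nonprincipal ultrafilter on these $n$, so that bounded sequences converge. ``Eventually'' refers to this ultrafilter.

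\medskip
\emph{Step 1: the error tends to zero.}
Let $\gamma=(\gamma_n)$ be a sequence of nonzero vectors. Neither of the sets $\{x\in X_n:\pm\gamma_n\cdot x'\ge0\}$ contains a frame, so they lie in open hemispheres $\{c_n^\pm\cdot x>0\}$, with $c_n^\pm\in\Sph$. Together they cover $X_n$, and so $\lim c_n^-=-\lim c_n^+$. Put $\pi(\gamma)=\lim c_n^+$. For $x_n\in X_n$ with $x_n\to z$, we then have
\begin{equation}\label{eq:sign}
\pi(\gamma)\cdot z\ne0\quad\Longrightarrow\quad\gamma_n\cdot x_n'\text{ eventually has the sign of }\pi(\gamma)\cdot z .
\end{equation}
This property determines $\pi(\gamma)$. So $\pi$ is odd, and is unchanged by positive rescalings of the $\gamma_n$. It is also onto $\Sph$. Indeed, $\{x\in X_n:c\cdot x\ge0\}$ contains no frame, so some $\gamma_n$ is positive on all the corresponding $x'$, and then $\pi(\gamma)=c$.

Suppose that $\pi(\gamma^1),\dots,\pi(\gamma^q)$ are independent, and let $\gamma_n$ be a nontrivial nonnegative combination of the $\gamma^i_n$. Apply \eqref{eq:sign} at the points $z$ where all the $\pi(\gamma^i)$ are positive. By duality of cones,
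\begin{equation}\label{eq:cone}
\gamma_n\ne0\text{ eventually},\qquad\pi(\gamma)\in\operatorname{cone}\bigl(\pi(\gamma^1),\dots,\pi(\gamma^q)\bigr).
\end{equation}
As $\pi$ is odd, the analogous statement holds for every pattern of signs of the coefficients.

Choose $\gamma^1,\dots,\gamma^k$ with $\pi(\gamma^i)=e_i$, and $\gamma^0$ with $\pi(\gamma^0)=\mathbf 1/\sqrt k$. By \eqref{eq:cone}, eventually $\gamma^1_n,\dots,\gamma^k_n$ form a basis in which $\gamma^0_n$ has positive coefficients. After rescaling these and applying a linear map to the vectors $x'$, we may assume that $\gamma^i_n=e_i$ and $\gamma^0_n=\mathbf 1$.

Now consider constant sequences. By \eqref{eq:cone}, the set of $c\ne0$ with $\pi(c)\in\lin(c)$ satisfies the hypotheses of the M\"obius net. So it contains all nonzero rational $c$, and the signs in \eqref{eq:cone} give $\pi(c)=c/|c|$ for these. Suppose $x_n\to z$ and $x'_n/|x'_n|\to z'$. By \eqref{eq:sign}, $c\cdot z>0$ implies $c\cdot z'\ge0$ for all rational $c$. Hence $z'=z$, and so $\max_x\bigl|x'/|x'|-x\bigr|\to0$. Since $\Phi$ converges to a regular simplex, normalizing on $\Phi$ only requires a further linear map tending to the identity.

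After normalizing, rescale each $x'$ so that
\[
x'=x+\delta\,\zeta_n(x),\qquad\zeta_n(x)\perp x,\qquad\max_x|\zeta_n(x)|=1 .
\]
Then $\zeta_n$ vanishes on $\Phi$, and $\delta\to0$. By assumption $\delta>\delta_n$, so $\eta=o(\delta)$.

\medskip
\emph{Step 2: a linear constraint on the error.}
Let $x_1,x_2,x_3\in X_n$ and let $c\in\Sph$ be orthogonal to them, all depending on $n$. We claim that there is a bounded vector $\gamma$ with
\begin{equation}\label{eq:linear}
c\cdot\zeta_n(x_i)=\gamma\cdot x_i+o(1)\qquad(i=1,2,3).
\end{equation}

Take $c_0,\dots,c_3$ from the definition of richness. The set $\{x\in X_n:c_1\cdot x\ge0\}$ contains no frame. So there is a unit vector $\mu c_1+\omega$, with $\omega\perp c_1$, that is positive on all the corresponding $x'$. The wedges $W(c_1,c_0)$ and $W(c_1,c_2)$ lie in $\{0\le c_1\cdot x\le\eta\}$. They cover the equator $\Sph\cap c_1^\perp$, because $c_0+c_2$ is a multiple of $c_1$. If $\omega\ne0$, one of them therefore contains a point $x\in X_n$ within $\rho_n$ of $-\omega/|\omega|$, and
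\[
0<(\mu c_1+\omega)\cdot x'\le\eta-(1-\rho_n)|\omega|+\delta .
\]
Thus $\omega=O(\delta)$. Testing at a point near $c_1$ shows that $\mu\to1$. Dividing by $\mu$, we obtain a bounded $\gamma_1$ such that $(c_1+\delta\gamma_1)\cdot x'>0$ whenever $c_1\cdot x\ge0$. In the same way, $W(c_1,c_2)$ and $W(c_3,c_2)$ give a bounded $\gamma_2$ such that $(c_2+\delta\gamma_2)\cdot x'<0$ whenever $c_2\cdot x\le0$.

For $x\in X_n\cap W(c_1,c_2)$ both inequalities apply, and $c_1\cdot x$ and $c_2\cdot x$ are $o(\delta)$. Dividing by $\delta$ gives, uniformly in $x$,
\[
-\gamma_1\cdot x-o(1)\ \le\ c\cdot\zeta_n(x)\ \le\ -\gamma_2\cdot x+o(1).
\]
As $X_n$ fills this wedge, $(\gamma_1-\gamma_2)\cdot x\ge-o(1)$ on all of it. The wedge contains both $x_i$ and $-x_i$, so $\gamma_1\cdot x_i=\gamma_2\cdot x_i+o(1)$. The last display, at $x=x_i$, now gives \eqref{eq:linear} with $\gamma=-\gamma_1$.

\medskip
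\emph{Step 3: the rescaled error vanishes.}
Let $x_n\to z$ and $\tilde x_n\to\pm z$ be points of $X_n$, and let $c\in\Sph$ be orthogonal to $z$. Choose $w\in\Sph$ orthogonal to $z$ and $c$. Let $\sigma_n\to0$ so slowly that $\rho_n+|x_n-z|+|\tilde x_n\mp z|=o(\sigma_n)$. Take $x_n^*\in X_n$ within $\rho_n$ of the unit vector along $z+\sigma_nw$.

The planes $\lin(x_n,x_n^*)$ and $\lin(\tilde x_n,x_n^*)$ both converge to $\lin(z,w)$. So each has a unit normal converging to $c$. Applying \eqref{eq:linear} to the two pairs yields
\[
c\cdot\lim\zeta_n(\tilde x_n)=\pm\,c\cdot\lim\zeta_n(x_n^*)=\pm\,c\cdot\lim\zeta_n(x_n).
\]
These limit vectors are orthogonal to $z$, and $c\perp z$ was arbitrary. Hence $\zeta(z)=\lim\zeta_n(x_n)$ depends only on $z$, and $\zeta$ is odd. Since the limit is the same for all sequences $x_n\to z$, a diagonal argument shows that $\zeta$ is continuous. Extend it to $\R^k$ by $\zeta(\lambda z)=\lambda\zeta(z)$.

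Next let $z_1,z_2\in\Sph$ span a plane $E$, let $z_3\in\Sph\cap E$, and let $c\in\Sph$ be orthogonal to $E$. Choose $w\in\Sph$ orthogonal to $E$ and $c$. Approximate the directions $z_1$, $z_2$ and $z_3+\sqrt{\rho_n}\,w$ to within $\rho_n$ by points of $X_n$. Their span converges to $E+\R w$, so it has a unit normal converging to $c$. By \eqref{eq:linear}, $\sum\lambda_iz_i=0$ implies $c\cdot\sum\lambda_i\zeta(z_i)=0$. Consequently
\[
\zeta(y+z)-\zeta(y)-\zeta(z)\in\lin(y,z)\qquad\text{for all }y,z\in\R^k .
\]

By induction, if $\zeta$ vanishes on $Y$, then it maps $\lin Y$ into itself. Suppose that $\zeta$ vanishes on $Y_1$ and $Y_2$, and that $\lin(z)=\lin Y_1\cap\lin Y_2$. Then $\zeta(z)$ is both parallel and orthogonal to $z$, so it is zero. Moreover $\zeta$ vanishes on the limit of $\Phi$. By the M\"obius net and continuity, $\zeta=0$ everywhere. But there are $x_n\in X_n$ with $|\zeta_n(x_n)|=1$, and their limit $z$ has $|\zeta(z)|=1$. This contradiction proves Theorem~\ref{thm:rigid}. \qed

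\end{document}
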